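\documentclass[11pt]{amsart}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Sl}{\mathcal{S}_{\lambda}}
\newcommand{\nh}{{n+\frac12}}
\newcommand{\grad}{\nabla_{\!\dot H^1}}
\newcommand{\hone}[1]{\lVert #1\rVert_{\dot H^1}}
\newcommand{\hmone}[1]{\lVert #1\rVert_{\dot H^{-1}}}
\newcommand{\linf}[1]{\lVert #1\rVert_{L^\infty}}
\newcommand{\lmu}[1]{\lVert #1\rVert_{L^2(\mu)}}

\title[A short analysis of the back-and-forth method]
{A short analysis of the back-and-forth method:\\ The two-point inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

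\begin{document}

\begin{abstract}
We give a short proof of the main theorem of Jacobs and L\'eger on the
back-and-forth method: for the quadratic cost and under two-sided Hessian
bounds, an $\dot H^1$-gradient step raises the Kantorovich dual value and
brings the transported density closer to its target in $\dot H^{-1}$. Both
conclusions, with the original step size, follow from one inequality between
two potentials, used once in each direction. The dual functional is neither
differentiated nor conjugated. The argument also sharpens the ascent estimate
and closes a gap in the original proof of the $\dot H^{-1}$ estimate.
\end{abstract}

\maketitle

\section{Introduction}

Since the work of Kantorovich, the cheapest way to move a probability density
$\mu$ onto another one $\nu$ has been sought by maximizing a concave functional
$J$ of a single potential $\phi$. Jacobs and L\'eger~\cite{JL20} turned this
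principle into a fast algorithm, the back-and-forth method, which alternates
$\dot H^1$-gradient steps with $c$-transforms. Their scheme has since been
adapted to Wasserstein gradient flows~\cite{JLL21} and to
barycenters~\cite{KYZC25,KZZC25}.

Our subject is the theorem behind the method, \cite[Proposition~1]{JL20}. It
says that a gradient step between two potentials with bounded Hessians increases
$J$ by a definite amount and decreases the $\dot H^{-1}$ error in the
transported density. The original proof develops a calculus of Bregman
divergences, bounds the divergence of $-J$ from above with the help of the
Jacobian equation, passes to a lower bound by convex conjugation on $\dot H^1$,
and then treats the two conclusions separately. Kim, Yao, Zhu and
Chen~\cite[Lemma~1]{KYZC25} bound the same divergence on both sides by
$\dot H^1$ norms when $\mu$ is also bounded below. Jacobs, Lee and
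L\'eger~\cite[Lemma~3.1]{JLL21} reach the ascent property, with a larger step,
by computing the second variation of $J$, which must then be controlled at all
intermediate potentials. More recent works dispense with Hessian bounds, but
prove statements of a different kind: a rate for the best iterate when the
gradients stay bounded~\cite{KZZC25}, or the convergence of a mollified
flow~\cite{GK26}.

Here we derive both conclusions from a single elementary lemma. The complete
proof takes about a page and uses no result from the theory of optimal
transport.

\subsection{Overall approach}

Let two potentials $\vp_0,\vp_1$ induce the maps $T_0,T_1$ and the densities
$\rho_i=T_{i\,\#}\mu$. We prove the \emph{two-point inequality}
\begin{equation}\label{eq:two-point}
J(\vp_1)\le J(\vp_0)+\int_\Om(\vp_1-\vp_0)(\nu-\rho_0)
-\frac\sigma2\hmone{\rho_1-\rho_0}^2,
\end{equation}
where $\sigma$ is the step size. Trying $T_0(x)$ in the minimization that
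defines $T_1(x)$ gives~\eqref{eq:two-point} with a multiple of
$\lmu{T_1-T_0}^2$ as the last term. Sliding the mass from $T_0(x)$ to $T_1(x)$
along straight lines converts this term into the $\dot H^{-1}$ distance.
Written in both directions across a gradient step, \eqref{eq:two-point} traps
the gain in $J$ between two quantities. The lower one gives the ascent property,
and the comparison of the two is the $\dot H^{-1}$ estimate. No upper bound on
the Bregman divergence, no Legendre transform and no second variation is needed.

Each ingredient has a precedent. Bounding a dual gap from below by an $L^2$
distance between maps is a standard stability argument; see H\"utter and
Rigollet~\cite[Proposition~10]{HR21}. The passage to $\dot H^{-1}$ is the idea
of Loeper's inequality~\cite{Loe06}, see also~\cite[Theorem~5]{Pey18}. We run it
along a generalized geodesic~\cite[Section~9.2]{AGS08}, where the required
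density bound is immediate. For smooth convex functions on a whole Euclidean
space, the analogue of~\eqref{eq:two-point} is
classical~\cite[Theorem~2.1.5]{Nes04}. Applying it to consecutive iterates, so
that both gradients enter the estimate, is known from the work of Drori and
Teboulle~\cite{DT14} and of Teboulle and Vaisbourd~\cite{TV23}. Finally,
\eqref{eq:two-point} itself is asserted in~\cite[Appendix~A]{JL20}, as the
outcome of the conjugation step (see Remark~\ref{rem:gap}). Our contribution is
to prove it directly and to show that it replaces the rest of the analysis.

\subsection{Future work and paper outline}

We keep the step size of~\cite{JL20}, which scales as $\lambda^{d+1}$ in the
Hessian bound $\lambda$. It would be interesting to reach the scaling
$\lambda^{d-1}$ of~\cite{JLL21} by an equally short argument. As in~\cite{JL20},
the Hessian bounds are a hypothesis, and we do not address the exponential
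convergence observed there numerically.

Section~\ref{sec:background} fixes notation and Section~\ref{sec:main} states
the results. Section~\ref{sec:example}, which the proofs do not use, shows by an
example why the theorem has to be about densities. The proofs are in
Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}

\subsection{Optimal transport and the \texorpdfstring{$c$}{c}-transform}

Throughout, $\Om\subset\R^d$ is compact and convex with nonempty interior, and
$\mu,\nu$ are probability densities on $\Om$. We identify an absolutely
continuous measure with its density. For continuous functions $\phi,\psi$ on
$\Om$ put
\[
\phi^c(x)=\min_{y\in\Om}\Big[\tfrac12|x-y|^2-\phi(y)\Big]
\]
and
\[
J(\phi)=\int_\Om\phi\,d\nu+\int_\Om\phi^c\,d\mu,\qquad
I(\psi)=\int_\Om\psi^c\,d\nu+\int_\Om\psi\,d\mu .
\]

For $\lambda>0$, let $\Sl$ be the set of twice differentiable $\phi$ on $\Om$
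such that
\[
\lambda\,\Id\le\Id-D^2\phi\le\lambda^{-1}\Id .
\]
If $\phi\in\Sl$, the function minimized in $\phi^c(x)$ is $\lambda$-strongly
convex. Its minimizer $T_\phi(x)\in\Om$ is therefore unique, and by compactness
it depends continuously on $x$. In the Taylor expansion at the minimizer the
linear term is nonnegative, so
\begin{equation}\label{eq:growth}
\tfrac12|x-y|^2-\phi(y)\ge\phi^c(x)+\tfrac\lambda2|y-T_\phi(x)|^2
\qquad(x,y\in\Om).
\end{equation}
At an interior minimizer the gradient vanishes, that is,
\begin{equation}\label{eq:foc}
x=T_\phi(x)-\nabla\phi(T_\phi(x))\qquad\text{if }T_\phi(x)\notin\partial\Om .
\end{equation}

\subsection{Gradient ascent}

Write $\langle f,g\rangle=\int_\Om\nabla f\cdot\nabla g$ and
$\hone f^2=\langle f,f\rangle$. The mean-zero functions in $H^1$ form a Hilbert
space $\dot H^1$ for this product, in which those of class $C^1(\Om)$ are dense.
For an integrable function $r$ of mean zero, let
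\[
\hmone r=\sup\Big\{\int_\Om fr:\ f\in C^1(\Om),\ \hone f\le1\Big\}.
\]
When this is finite, the Riesz theorem gives a unique $g\in\dot H^1$ with
$\langle f,g\rangle=\int_\Om fr$ for all $f\in C^1(\Om)$, and
$\hone g=\hmone r$. This is the weak Neumann solution $g=(-\Delta)^{-1}r$.

The ascent directions of~\cite{JL20} are
\begin{equation}\label{eq:gradients}
\grad J(\phi)=(-\Delta)^{-1}(\nu-T_{\phi\,\#}\mu),\qquad
\grad I(\psi)=(-\Delta)^{-1}(\mu-T_{\psi\,\#}\nu).
\end{equation}
They are defined when the pushforward is a density and the difference in
parentheses has finite $\dot H^{-1}$ norm. They owe their name to the fact that
these differences are the first variations of $J$ and $I$, but we only use the
formulas~\eqref{eq:gradients}.

\section{The back-and-forth method}\label{sec:main}

Starting from $\phi_0=\psi_0=0$, the method of Jacobs and L\'eger repeats the
updates
\begin{equation}\label{eq:bfm}
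\begin{aligned}
\phi_\nh&=\phi_n+\sigma\grad J(\phi_n), &\qquad \psi_\nh&=(\phi_\nh)^c,\\
\psi_{n+1}&=\psi_\nh+\sigma'\grad I(\psi_\nh), & \phi_{n+1}&=(\psi_{n+1})^c .
\end{aligned}
\end{equation}
We allow the two step sizes to differ. We look first at one gradient step and
then at the full cycle.

\subsection{\texorpdfstring{$\dot H^1$}{H1}-gradient ascent}

One usually proves that a gradient step gains by showing that $J$ cannot fall
far below its tangent plane at the old iterate. Inequality~\eqref{eq:two-point}
points the other way: it says that $J$ must fall below each tangent plane by a
definite amount. It yields a gain once the tangent plane is taken at the
\emph{new} iterate, since it then says that the old value was low. This leads to
the main result.

\begin{prop}\label{prop:main}
Let $\mu$ be bounded, $\lambda>0$ and
$0<\sigma\le\linf\mu^{-1}\lambda^{d+1}$. Suppose that $\phi_n$ and
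$\phi_\nh=\phi_n+\sigma\grad J(\phi_n)$ belong to $\Sl$ and transport $\mu$ to
densities $\rho_n=T_{\phi_n\#}\mu$ and $\rho_\nh=T_{\phi_\nh\#}\mu$. Then
\begin{equation}\label{eq:ascent}
J(\phi_\nh)-J(\phi_n)\ge
\frac\sigma2\hone{\grad J(\phi_n)}^2+\frac\sigma2\hone{\grad J(\phi_\nh)}^2
\end{equation}
and
\begin{equation}\label{eq:descent}
\hmone{\rho_\nh-\nu}^2-\hmone{\rho_n-\nu}^2\le-\hmone{\rho_\nh-\rho_n}^2 .
\end{equation}
\end{prop}

Taking the largest $\sigma$ and discarding the last term of~\eqref{eq:ascent}
gives \cite[Proposition~1]{JL20}. Neither $\mu$ nor $\nu$ has to be continuous,
bounded below or supported on a convex set.

\begin{remark}\label{rem:densities}
That $\rho_n$ and $\rho_\nh$ are densities is part of the setting
of~\cite{JL20}. They are called densities in the statement there, the
$\dot H^{-1}$ distance is defined only for densities, and the proof uses the
identity in~\eqref{eq:foc} for both potentials, which forces absolute
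continuity. The Hessian bounds alone allow mass to collect on $\partial\Om$,
and then~\eqref{eq:descent} can fail; see Section~\ref{sec:example}.
\end{remark}

\begin{remark}\label{rem:gap}
In~\cite[Appendix~A, Step~4]{JL20}, inequality~\eqref{eq:two-point} is obtained
by taking convex conjugates in $h$ on both sides of
\[
J(\phi)+\int_\Om h\,(\nu-T_{\phi\,\#}\mu)-J(\phi+h)\le\frac1{2\sigma}\hone h^2 .
\]
Conjugation uses this bound for all $h$, whereas it is proved only for
$\phi+h\in\Sl$. For $d\ge2$ it does not extend to all $h$. Indeed, take
$\phi=0$ and a smooth $h$ with maximum $(\operatorname{diam}\Om)^2$ and
arbitrarily small $H^1$ norm; the left side is at least
$\frac12(\operatorname{diam}\Om)^2-\int h\,d\mu$. Nor does smoothness on a convex
subset imply the two-point inequality in general~\cite{Dro18}. The direct proof
below avoids the difficulty because it involves only the two given potentials.
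\end{remark}

\subsection{Back-and-forth updates}

A $c$-transform never lowers the dual value, so Proposition~\ref{prop:main}
makes the whole cycle monotone. This is \cite[Proposition~2]{JL20}.

\begin{prop}\label{prop:bfm}
Let $\mu,\nu$ be bounded, $0<\sigma\le\linf\mu^{-1}\lambda^{d+1}$ and
$0<\sigma'\le\linf\nu^{-1}\lambda^{d+1}$. If the iterates~\eqref{eq:bfm} are
defined and all lie in $\Sl$, then for every $n\ge0$
\[
I(\psi_n)\le J(\phi_n)\le J(\phi_\nh)\le I(\psi_\nh)\le I(\psi_{n+1}).
\]
In particular, the dual value $\int\phi_s\,d\nu+\int\psi_s\,d\mu$ is
nondecreasing along $s=0,\frac12,1,\dots$
\end{prop}

\section{An example with mass on the boundary}\label{sec:example}

The definitions of Section~\ref{sec:background} also make sense for singular
measures of finite $\dot H^{-1}$ norm. We check that~\eqref{eq:descent} is false
in that generality.

Let $\Om=[0,1]^2$ and $\nu=1$. If $\rho$ is carried by the edge $\{y_2=0\}$ and
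has a smooth line density $1+\sum_ja_j\cos(jy_1)$, where $j=\pi,2\pi,\dots$, then
integration by parts gives
\begin{gather*}
(-\Delta)^{-1}(\nu-\rho)=y_2-\frac{y_2^2}2-\frac13
-\sum_ja_j\cos(jy_1)\frac{\cosh(j(1-y_2))}{j\sinh j},\\
\hmone{\rho-\nu}^2=\frac13+\sum_j\frac{\coth j}{2j}\,a_j^2 .
\end{gather*}
With $k=32\pi$ and a small $\eps>0$, choose
\[
\mu(x)=4(1+\eps\cos kx_1)\mathbf 1_{\{x_2\le1/4\}},\qquad
\phi_n(y)=\tfrac12y_2^2-\tfrac14(1+y_2)^2 .
\]
Then $\phi_n\in\mathcal S_{1/2}$, and the corresponding step size is
$\sigma=1/(32(1+\eps))$. For $x_2\le\frac14$, the $y_2$-derivative of
$\frac12|x-y|^2-\phi_n(y)$ is at least $\frac14$. Hence
$T_{\phi_n}(x)=(x_1,0)$, and $\rho_n$ has line density $1+\eps\cos ky_1$.

After one step,
$\Id-D^2\phi_\nh=\operatorname{diag}(1,\frac12+\frac1{32})+O(\eps)$, so
$\phi_\nh\in\mathcal S_{1/2}$. The $y_2$-derivative above changes by at most
$\frac1{32}$ and stays positive. Thus $T_{\phi_\nh}(x)=(y_1,0)$, where
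$x_1=y_1-\sigma\eps\coth(k)\sin ky_1$, and $\rho_\nh$ has line density
\[
(1+\eps\cos kx_1)\frac{dx_1}{dy_1}=1+\eps(1-\pi\coth k)\cos ky_1+O(\eps^2).
\]
Since $|1-\pi\coth k|>2$, we get $\hmone{\rho_\nh-\nu}>\hmone{\rho_n-\nu}$ for
small $\eps$.

\appendix

\section{Proofs}\label{sec:proofs}

\begin{lemma}\label{lem:two-point}
Let $\vp_0,\vp_1\in\Sl$, write $T_i=T_{\vp_i}$, and suppose that
$\rho_i=T_{i\,\#}\mu$ is a density for $i=0,1$. Then~\eqref{eq:two-point} holds
for $0<\sigma\le\linf\mu^{-1}\lambda^{d+1}$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Take $\phi=\vp_1$ and $y=T_0(x)$ in~\eqref{eq:growth}. Since
$\frac12|x-T_0(x)|^2=\vp_0^c(x)+\vp_0(T_0(x))$, we get
\[
\vp_1^c\le\vp_0^c-(\vp_1-\vp_0)\circ T_0-\tfrac\lambda2|T_1-T_0|^2 .
\]
Integrating against $\mu$ and adding $\int\vp_1\,d\nu$ gives
\begin{equation}\label{eq:maps}
J(\vp_1)\le J(\vp_0)+\int_\Om(\vp_1-\vp_0)(\nu-\rho_0)
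-\frac\lambda2\lmu{T_1-T_0}^2 .
\end{equation}

\textbf{Step 2.} For $t\in[0,1]$ let $T_t=(1-t)T_0+tT_1$, which maps $\Om$ into
itself. We claim that $T_{t\,\#}\mu$ has a density bounded by
$M=\lambda^{-d}\linf\mu$.

Densities give no mass to $\partial\Om$, so the set $E$ on which both $T_0$ and
$T_1$ take interior values has $\mu(E)=1$. For $x,x'\in E$ and $i=0,1$,
\eqref{eq:foc} gives $x-x'=A\,(T_i(x)-T_i(x'))$, where $A$ is the average of
$\Id-D^2\vp_i$ over the segment from $T_i(x')$ to $T_i(x)$. The matrix $A$ is
symmetric with eigenvalues in $[\lambda,\lambda^{-1}]$, so
$A^{-1}\ge\lambda\,\Id$. Therefore
\begin{equation}\label{eq:monotone}
\big(T_t(x)-T_t(x')\big)\cdot(x-x')\ge\lambda|x-x'|^2
\end{equation}
for $t=0,1$, and by linearity for all $t\in[0,1]$. It follows that $T_t|_E$ is
injective with a $\lambda^{-1}$-Lipschitz inverse. Such a Lipschitz map
multiplies volumes by at most $\lambda^{-d}$, so for every Borel set $B$
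\[
\mu(T_t^{-1}(B))\le\linf\mu\,|E\cap T_t^{-1}(B)|\le M|B| .
\]

\textbf{Step 3.} For $f\in C^1(\Om)$, the Cauchy--Schwarz inequality and Step~2
give
\begin{align*}
\int_\Om f\,(\rho_1-\rho_0)
&=\int_0^1\!\!\int_\Om\nabla f(T_t)\cdot(T_1-T_0)\,d\mu\,dt\\
&\le\sqrt M\,\hone f\,\lmu{T_1-T_0}.
\end{align*}
As $\sigma M\le\lambda$, this shows that
$\sigma\hmone{\rho_1-\rho_0}^2\le\lambda\lmu{T_1-T_0}^2$, and
\eqref{eq:two-point} follows from~\eqref{eq:maps}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $g=\grad J(\phi_n)$ and $\tilde g=\grad J(\phi_\nh)$. The latter exists
because $\hmone{\rho_\nh-\rho_n}$ is finite by Lemma~\ref{lem:two-point}.
By~\eqref{eq:gradients}, the $\dot H^1$ norms of $g$, $\tilde g$ and
$\tilde g-g$ are the $\dot H^{-1}$ norms of $\rho_n-\nu$, $\rho_\nh-\nu$ and
$\rho_\nh-\rho_n$. The increment $\phi_\nh-\phi_n=\sigma g$ is in $C^1(\Om)$,
and its integrals against $\nu-\rho_n$ and $\nu-\rho_\nh$ are $\sigma\hone g^2$
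and $\sigma\langle g,\tilde g\rangle$. Hence Lemma~\ref{lem:two-point}, applied
to $(\phi_\nh,\phi_n)$ and to $(\phi_n,\phi_\nh)$, gives
\[
2\langle g,\tilde g\rangle+\hone{\tilde g-g}^2
\le\frac2\sigma\big(J(\phi_\nh)-J(\phi_n)\big)
\le2\hone g^2-\hone{\tilde g-g}^2 .
\]
The leftmost expression equals $\hone g^2+\hone{\tilde g}^2$. So the first
inequality is~\eqref{eq:ascent}, and the inequality between the two ends
is~\eqref{eq:descent}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bfm}]
The definition of the $c$-transform gives $\phi^{cc}\ge\phi$, and hence
$J(\phi)\le I(\phi^c)$ and $I(\psi)\le J(\psi^c)$. This proves the first and
third inequalities, also for $n=0$ since $0^c=0$.

The second inequality follows from Proposition~\ref{prop:main} once both
pushforwards are known to be densities. For $T_{\phi_n\#}\mu$ this is part of
the step being defined. For $\phi=\phi_\nh$ and $x$ in the interior of $\Om$,
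the function $z\mapsto\frac12|z-T_\phi(x)|^2-\phi^c(z)$ is smallest at $z=x$, so
$T_\phi(x)=x-\nabla\phi^c(x)$. Since $\phi^c=\psi_\nh\in\Sl$, the map $T_\phi$
satisfies~\eqref{eq:monotone} in the interior of $\Om$, and $T_{\phi\,\#}\mu$ is
a density as in Step~2. The fourth inequality is the second with $\mu$ and $\nu$
exchanged. Finally, the dual value is $I(\psi_n)$ at $s=n$ and $J(\phi_\nh)$ at
$s=n+\frac12$.
\end{proof}

\begin{remark}
The ascent inequality of~\cite{JL20}, which is~\eqref{eq:ascent} without its
last term, can be stated even if $\rho_\nh$ is not a density. For completeness,
we note that their upper bound on the Bregman divergence covers this case too.
By~\eqref{eq:foc}, for $\mu$-almost every $x$ the $\lambda$-strongly convex
function $\frac12|x-\cdot|^2-\phi_\nh$ has gradient $-\sigma\nabla g(y)$ at
$y=T_{\phi_n}(x)$. Its minimum therefore satisfies
\[
(\phi_\nh)^c(x)\ge\phi_n^c(x)-\sigma g(y)-\frac{\sigma^2}{2\lambda}|\nabla g(y)|^2 .
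\]
Step~2, applied to $T_{\phi_n}$ alone, gives $\rho_n\le M\le\lambda/\sigma$.
Integrating against $\mu$ then yields
$J(\phi_\nh)-J(\phi_n)\ge\frac\sigma2\hone g^2$.
\end{remark}

\end{document}
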